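# A square-root law for the number of Newton steps in stochastic conic programming in a Hilbert space, without barriers

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study two-stage stochastic conic programs with $K$ scenarios in a Hilbert space, given a strictly feasible primal-dual starting pair. We count Newton steps, that is, weighted least-squares problems over the constraint subspace. Computations involving only the cones are not counted. To every regular cone we attach a geometric parameter $\vartheta\in[1,\infty]$, which never exceeds the parameter of a logarithmically homogeneous self-concordant barrier and can be finite when no such barrier exists. We propose an algorithm that reaches relative accuracy $\epsilon$ in $\mathcal O((\sum_k\vartheta_k^2)^{1/2}\ln(2\chi/\epsilon))$ Newton steps, where $\vartheta_k$ are the parameters of the cones and $\chi$ measures the centrality of the start. We also prove, for every choice of cones, a worst-case lower bound of order $(\sum_k\vartheta_k)^{1/2}$ for deterministic methods that see the linear data only through Newton steps. Hence, for fixed first-stage and recourse cones, either no such method has a uniform linear rate, or the complexity is $\sqrt K$ up to a logarithmic factor.

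**Keywords:** Interior-point methods, Conic programming, Stochastic programming, Programming in abstract spaces, Oracle complexity

**AMS Subject classification:** 90C15, 90C25, 90C48, 90C51, 90C60

## 1. Introduction

This paper determines which two-stage stochastic conic programs in a Hilbert space can be solved in a number of Newton steps that is free of the dimension and grows like the square root of the number of scenarios.

In the deterministic case, Nesterov and Nemirovskii [12] showed that a self-concordant barrier with parameter $\nu$ gives $\mathcal O(\sqrt\nu)$ Newton steps per digit of accuracy. Renegar [17] carried this theory to infinite dimensions, and Faybusovich and Moore [6] applied it to quadratic constraints. In the stochastic case, barrier parameters add over the $K$ scenarios, which produces a factor $\sqrt K$. This is the form of the bounds of Zhao [19] for linear recourse and of Alzalg [2] for linear recourse in a Hilbert space. For $m_1$ first-stage and $m_2$ second-stage quadratic constraints in a Hilbert space, Oulha and Alzalg [14] give $\mathcal O(\sqrt{m_1+Km_2})$ steps per digit.

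All these results start from a barrier, as do the methods for general cones in [4, 9, 15]. In finite dimensions a barrier always exists. In a Hilbert space it can fail to exist even for one strongly convex constraint with a Lipschitz gradient (Section 7). The projection and rescaling method of Peña and Soheili [16] uses no barrier, but it is confined to symmetric cones. The lower bounds in [1, 5] concern path-following methods on particular linear programs.

We replace the barrier by a number $\vartheta(\mathcal C)$ defined by ellipsoids inscribed in a regular cone $\mathcal C$ and in its dual. For a product of such cones with parameters $\vartheta_k$, and a strictly feasible start, we prove the following.

(i) $\mathcal O((\sum_k\vartheta_k^2)^{1/2})$ Newton steps per digit suffice. For any factor that has a barrier, $\vartheta_k^2$ may be replaced by the barrier parameter, so the classical step count is a special case (Theorem 1).

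(ii) For every choice of cones, deterministic methods need $\Omega((\sum_k\vartheta_k)^{1/2})$ Newton steps in the worst case to halve the duality gap (Theorem 2).

(iii) For fixed first-stage and recourse cones, the exponent of $K$ is therefore $1/2$ whenever a uniform linear rate is possible at all. This happens exactly when the order intervals of the cones are uniformly close to ellipsoids (Corollary 1).

These are statements about oracle complexity. The linear data are accessed only through Newton steps, and we claim no arithmetic bound for the computations on the cones. The main tool is a concave potential on primal-dual pairs, defined as an infimum over inscribed ellipsoids. It requires no regularity of the ellipsoid as a function of its center.

Sections 2 and 3 fix the notation and the problem. Section 4 introduces $\vartheta$ and the potential, Section 5 gives the algorithm, and Section 6 proves both bounds. Section 7 treats a constraint from control that has no barrier, and Section 8 concludes. Appendix A proves three technical lemmas.

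## 2. Notations

Let $\mathbf H\ne\{0\}$ be a real Hilbert space. A closed convex cone $\mathcal C\subset\mathbf H$ is *regular* if both $\mathcal C$ and its dual $\mathcal C^*$ have interior points. For $x\in\operatorname{int}\mathcal C$, the *order interval* $[-x,x]\triangleq\{h:x\pm h\in\mathcal C\}$ is the unit ball of the equivalent norm
$$\|h\|_x\triangleq\max\{|\langle h,t\rangle|:t\in\mathcal C^*,\ \langle x,t\rangle=1\}.$$

A *metric* is a bounded positive self-adjoint operator $M$ with bounded inverse. For a pair $z=(y,t)\in\mathbf H\times\mathbf H$ we put
$$|y|_M\triangleq\langle My,y\rangle^{1/2},\qquad |t|_M^*\triangleq\langle M^{-1}t,t\rangle^{1/2},\qquad |z|_M\triangleq\big(|y|_M^2+(|t|_M^*)^2\big)^{1/2}.$$
The substitution $(y,t)\mapsto(M^{1/2}y,M^{-1/2}t)$ preserves $\langle y,t\rangle$ and turns $M$ into the identity.

We write $\omega(r)\triangleq r-\ln(1+r)$ for $r\ge0$. This function is convex, increasing and 1-Lipschitz. The function $r\mapsto\omega(\sqrt r)$ is concave and vanishes at $0$, so
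$$\sum_k\alpha_k\,\omega\big(r_k/\sqrt{\alpha_k}\big)\ \ge\ \omega\Big(\big(\textstyle\sum_kr_k^2\big)^{1/2}\Big)\qquad(\alpha_k\ge1).\tag{1}$$

A *$\nu$-barrier* is a $\nu$-logarithmically homogeneous self-concordant barrier $F$ on $\operatorname{int}\mathcal C$. We use the following facts from [12, Chapter 2]. They involve only finitely many vectors at a time, so they hold in $\mathbf H$. With $M=F''(w)$, the ellipsoid $\{w+h:|h|_M\le1\}$ lies in $\mathcal C$, and
$$\langle w,-F'(w)\rangle=\nu,\qquad |y|_M\le\langle y,-F'(w)\rangle\quad(y\in\mathcal C).\tag{2}$$
If $r=|d|_M<1$, then for all pairs $z$,
$$|z|_{F''(w+d)}\ge(1-r)|z|_M,\qquad |F'(w+d)-F'(w)-Md|_M^*\le\frac{r^2}{1-r}.\tag{3}$$

For a matrix $B$, $\|B\|_1$ and $\|B\|_F$ are the trace and Frobenius norms. The number $\gamma_2(B)$ is the least value of $\max_i\|a_i\|\max_j\|b_j\|$ over all factorizations $B_{ij}=\langle a_i,b_j\rangle$. For probability vectors $p,q$ we put $B[p,q]\triangleq(\sqrt{p_iq_j}\,B_{ij})$. It is known [8] that
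$$\gamma_2(B)=\max_{p,q}\|B[p,q]\|_1.\tag{4}$$

## 3. Problem formulation and assumptions

Consider the two-stage problem with scenario probabilities $\pi_k$:
$$\begin{array}{ll}\min&\langle c^{(0)},\xi\rangle+\sum_{k=1}^K\pi_k\langle c^{(k)},\xi^{(k)}\rangle\\ \text{s.t.}&h^{(0)}+\mathcal T^{(0)}\xi\in\mathcal C^{(0)},\\ &h^{(k)}+\mathcal T^{(k)}\xi+\mathcal W^{(k)}\xi^{(k)}\in\mathcal C^{(k)},\quad k=1,\dots,K.\end{array}\tag{5}$$
The decisions $\xi,\xi^{(k)}$ lie in Hilbert spaces and the operators are bounded. We take the vector $x$ of all left-hand sides as the variable. It ranges over a translate of a subspace $\mathbf G$ and must lie in a product $\mathcal C=\mathcal C_1\times\dots\times\mathcal C_n$. The factors may be the cones $\mathcal C^{(k)}$, or smaller cones into which these split.

**Assumption 1.** *The cones $\mathcal C_k$ are regular and $\mathbf G$ is closed.*

**Assumption 2.** *A primal feasible point $x^0\in\operatorname{int}\mathcal C$ and a dual feasible point $s^0\in\operatorname{int}\mathcal C^*$ are given.*

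Up to additive constants and the sign of the dual objective, (5) and its dual are
$$P(\mathbf G)\triangleq\min\{\langle x,s^0\rangle:x\in(x^0+\mathbf G)\cap\mathcal C\},\qquad D(\mathbf G^\perp)\triangleq\min\{\langle x^0,s\rangle:s\in(s^0+\mathbf G^\perp)\cap\mathcal C^*\}.$$
Every closed subspace $\mathbf G$ arises from some problem (5): let $\xi$ range over $\mathbf G$, let $\mathcal T^{(k)}$ be the coordinate projections, and let $\mathcal W^{(k)}=0$.

Put $\Delta\triangleq\langle x^0,s^0\rangle$. For every closed subspace $S$ the minima are attained by weak compactness, and conic duality gives
$$P(S)+D(S^\perp)=\Delta.\tag{6}$$
An *$\epsilon$-solution* is a feasible pair with $\langle x,s\rangle\le\epsilon\Delta$. The *centrality* $\chi\ge1$ of the start is the least number such that
$$\Delta\langle y,t\rangle\le\chi\langle y,s^0\rangle\langle x^0,t\rangle\qquad(y\in\mathcal C,\ t\in\mathcal C^*).$$
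For the orthant, $\chi=\Delta/\min_ix_i^0s_i^0$. On the central path of a $\nu$-barrier, $\chi\le\nu$.

A *Newton step* takes a metric $M$ and a vector $g$, and returns the unique $u,v$ with
$$Mu+v=g,\qquad u\in\mathbf G,\quad v\in\mathbf G^\perp.\tag{7}$$
This is the type of system that defines the search direction in [6, 14]. A *method* knows $\mathcal C,x^0,s^0,\epsilon$, and learns about $\mathbf G$ only through Newton steps, which it may choose adaptively. All methods below are deterministic.

## 4. Frames and the potential function

In this section $\mathcal C$ is any regular cone.

### 4.1. The parameter of a cone

**Definition 1.** A *frame* of $\mathcal C$ is a triple $(x,s,M)$, with $M$ a metric, such that
$$|y|_M\le\langle y,s\rangle\quad(y\in\mathcal C),\qquad |t|_M^*\le\langle x,t\rangle\quad(t\in\mathcal C^*).$$
For $x\in\operatorname{int}\mathcal C$ we define
$$\vartheta(x)\triangleq\inf\{\langle x,s\rangle:(x,s,M)\text{ is a frame}\},\qquad\vartheta(\mathcal C)\triangleq\sup_x\vartheta(x).$$

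Equivalently, the unit ball of $|\cdot|_M$ about $x$ lies in $\mathcal C$, and the unit ball of $|\cdot|_M^*$ about $s$ lies in $\mathcal C^*$. Regularity gives $\vartheta(x)<\infty$. Every frame satisfies
$$\langle y,t\rangle\le\langle y,s\rangle\langle x,t\rangle\qquad(y\in\mathcal C,\ t\in\mathcal C^*),\tag{8}$$
so $\vartheta(x)\ge1$.

Let $\kappa(\mathcal C)$ be the infimum of all $\kappa$ such that every order interval lies between $E$ and $\kappa E$, for the unit ball $E$ of some metric. This is a barrier-free version of the square root of the symmetry parameter of [7].

**Proposition 1.**

(i) *If $\mathcal C$ has a $\nu$-barrier, then $\vartheta(\mathcal C)\le\nu$.*

(ii) *For a product cone, $\vartheta(x)=\sum_k\vartheta(x_k)$.*

(iii) *$\kappa(\mathcal C)\le\vartheta(\mathcal C)\le4\kappa(\mathcal C)^3$.*

*Proof.* (i) By Section 2, $(w,-F'(w),F''(w))$ is a frame with value $\nu$. We call it a *barrier frame*.

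(ii) A direct sum of frames is a frame. Conversely, let $(x,s,M)$ be a frame and let $M_k$ be the $k$th diagonal block of $M$. On the $k$th factor, $|\cdot|_{M_k}=|\cdot|_M$ and $|\cdot|_{M_k}^*\le|\cdot|_M^*$. Hence $(x_k,s_k,M_k)$ is a frame.

(iii) The unit ball of a frame at $x$ lies in $[-x,x]$. For $h\in[-x,x]$ we have $2|h|_M\le|x+h|_M+|x-h|_M\le2\langle x,s\rangle$. This proves the first inequality.

For the second, let $\kappa>\kappa(\mathcal C)$. Take nonzero $y_1,\dots,y_m\in\mathcal C$ with $\|\sum_iy_i\|_x=1$, and put $\sigma_i=\|y_i\|_x\le1$. Choose $t_i\in\mathcal C^*$ with $\langle x,t_i\rangle=1$ and $\langle y_i,t_i\rangle=\sigma_i$. Let a random set $I$ contain each $i$ independently with probability $\sigma_i$, and let $x'=\varepsilon x+\sum_{i\in I}y_i/\sigma_i$ with $\varepsilon>0$.

All sums $\sum_{i\in I}\pm y_i/\sigma_i$ lie in $[-x',x']$. The parallelogram law therefore gives
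$$\kappa^2\ge\sum_{i\in I}\|y_i/\sigma_i\|_{x'}^2\ge\sum_{i\in I}\langle x',t_i\rangle^{-2}.$$
Given $i\in I$, the mean of $\langle x',t_i\rangle$ is at most $2+\varepsilon$. By Jensen's inequality, $\sum_i\sigma_i\le(2+\varepsilon)^2\kappa^2$. Thus $\sum_i\|y_i\|_x\le4\kappa^2\|\sum_iy_i\|_x$ for all finite families in $\mathcal C$.

The Mazur–Orlicz form of the Hahn–Banach theorem now gives $s$ with $\langle\cdot,s\rangle\le4\kappa^2\|\cdot\|_x$ on $\mathbf H$ and $\langle\cdot,s\rangle\ge\|\cdot\|_x$ on $\mathcal C$. If $\|\cdot\|_x\le|\cdot|_M\le\kappa\|\cdot\|_x$, then $(x,\kappa s,M)$ is a frame with value at most $4\kappa^3$. □

**Lemma 1.** *For metrics $M_1,\dots,M_m$ and a probability vector $p$, there is a metric $M$ with $|z|_M\le\sum_ip_i|z|_{M_i}$ for all pairs $z$.*

*Proof.* By induction we may take $m=2$. By substitution we may take $M_1=I$ and $M_2=A^2$, with $A$ a metric. Let $M=(p_1I+p_2A)^2$. Then $|y|_M\le p_1\|y\|+p_2\|Ay\|$. Since $(p_1+p_2a)^{-1}\le p_1+p_2/a$ for $a>0$, the spectral theorem gives $|t|_M^*\le p_1\|t\|+p_2\|A^{-1}t\|$. The triangle inequality in $\mathbb R^2$ finishes the proof. □

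### 4.2. The potential of a cone

We select a family of frames and two numbers $\theta,\alpha\ge1$ in one of two ways.

- (A) If $\vartheta(\mathcal C)<\infty$, take all frames and $\theta=\alpha=\vartheta(\mathcal C)$.
- (B) If $\mathcal C$ has a $\nu$-barrier, take the barrier frames, $\theta=\nu$ and $\alpha=1$.

For a selected frame $\phi=(x,s,M)$ and $z=(y,t)\in\mathcal C\times\mathcal C^*$, define
$$\lambda_\phi(z)\triangleq\langle y,s\rangle+\langle x,t\rangle,\qquad\psi_\phi(z)\triangleq2\lambda_\phi(z)-\omega(|z|_M),\qquad\psi(z)\triangleq\inf_\phi\psi_\phi(z).$$
In case (B), minimizing $\lambda_\phi$ alone is the variational problem for the scaling point of Nesterov and Todd [13].

**Lemma 2.** *Let $z=(y,t)$ and $z'$ lie in $\mathcal C\times\mathcal C^*$. Then:*

(i) $2\sqrt{\langle y,t\rangle}\le\psi(z)\le4\sqrt{\theta\langle y,t\rangle}$ *and* $\psi(2z)\le4\psi(z)$.

(ii) $\psi_\phi(z')\le\psi_\phi(z)+\psi_\phi'(z)(z'-z)-\omega\big(|z'-z|_M/(1+|z|_M)\big)$. *In particular, $\psi_\phi$ and $\psi$ are concave.*

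(iii) *If $\psi_\phi(z)\le\psi(z)+1$, then $1+|z|_M\le21\sqrt{1+\alpha\langle y,t\rangle}$.*

*Proof.* (i) Since $|z|_M\le\lambda_\phi(z)$, we have $\lambda_\phi\le\psi_\phi\le2\lambda_\phi$. This gives $\psi(2z)\le4\psi(z)$ and, with (8), the lower bound.

For the upper bound, fix $\bar x\in\operatorname{int}\mathcal C$ and $a,\varepsilon>0$. Take a selected frame at $x=a(y+\varepsilon\bar x)$ with $\langle x,s\rangle\le\theta+\varepsilon$. Then $\lambda_\phi(z)\le(\theta+\varepsilon)/a+a\langle y+\varepsilon\bar x,t\rangle$. Let $\varepsilon\to0$ and optimize over $a$.

(ii) In the norm $|\cdot|_M$, the Hessian of $\omega(|z|_M)$ has radial eigenvalue $(1+|z|_M)^{-2}$ and tangential eigenvalue $(1+|z|_M)^{-1}$. Put $q=|z'-z|_M/(1+|z|_M)$. The second derivative along $z+a(z'-z)$ is then at least $q^2/(1+aq)^2$. Finally, $\int_0^1(1-a)q^2(1+aq)^{-2}\,da=\omega(q)$.

(iii) Put $\rho=|z|_M$. In case (A), $\rho\le\psi_\phi(z)\le1+4\sqrt{\alpha\langle y,t\rangle}$, which suffices.

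In case (B), let $\phi$ be the barrier frame at $w$. We may assume $\rho^2>8\langle y,t\rangle$, since otherwise the claim holds. Then $h=t-My$ satisfies $(|h|_M^*)^2=\rho^2-2\langle y,t\rangle\ge3\rho^2/4$. Move $w$ by $d=-M^{-1}h/(10|h|_M^*)$. By (3), $\lambda_\phi(z)$ changes by at most $\langle d,h\rangle+\rho/90\le-0.075\rho$, and $\omega(|z|_M)$ decreases by at most $\rho/10$. So $\psi_\phi(z)$ decreases by at least $\rho/20$. This forces $\rho\le20$. □

## 5. The proposed algorithm

We return to the product cone. For each factor choose (A) or (B), and let $\theta_k,\alpha_k,\psi_k$ be as in Section 4.2. Put
$$N\triangleq\Big(\sum_k\alpha_k\theta_k\Big)^{1/2}.$$

The algorithm stores the spans $U\subset\mathbf G$ and $V\subset\mathbf G^\perp$ of the vectors returned so far. For $z=(y,t)$ let
$$L(z)\triangleq\Delta-\langle y,s^0\rangle-\langle x^0,t\rangle,\qquad\Gamma(z)\triangleq\langle y-x^0,t-s^0\rangle=L(z)+\sum_k\langle y_k,t_k\rangle.$$
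All optimal pairs lie in the weakly compact convex set
$$\mathcal F\triangleq\{z\in\mathcal C\times\mathcal C^*:\ y-x^0\perp V,\ \ t-s^0\perp U,\ \ L(z)\ge0\}.$$
For $\mu>0$, write $z_k=(y_k,t_k)$ and define
$$\Psi_\mu(z)\triangleq\frac{NL(z)}\mu+\sum_k\alpha_k\,\psi_k\Big(\frac{z_k}{\sqrt{\alpha_k\mu}}\Big),\qquad\Phi(\mu)\triangleq\max_{z\in\mathcal F}\Psi_\mu(z).$$
The maximum is attained because $\Psi_\mu$ is an infimum of continuous concave functions.

By Lemma 2(i) and the Cauchy–Schwarz inequality, on $\mathcal F$ we have
$$\frac{L(z)}\mu+2\sqrt{\frac{\langle y,t\rangle}\mu}\ \le\ \Psi_\mu(z)\ \le\ N\Big(\frac{L(z)}\mu+4\sqrt{\frac{\langle y,t\rangle}\mu}\Big).$$
Together with $\psi_k(2z_k)\le4\psi_k(z_k)$, this gives, for $z\in\mathcal F$,
$$\ln\Big(1+\frac{\Gamma(z)}\mu\Big)\le\Psi_\mu(z),\qquad\Psi_\mu(z)>5N\Rightarrow\Gamma(z)>\mu,\qquad\Psi_{\mu/4}(z)\le4\Psi_\mu(z).\tag{9}$$

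Fix an absolute constant $c\in(0,1/50]$ such that
$$\tfrac12\,\omega(\sqrt r/60)\ge c\,(2+\ln r)\qquad(r>0).\tag{10}$$
Such a constant exists because the right side is nonpositive for $r\le e^{-2}$, while the left side is positive and grows like $\sqrt r$.

The next lemma selects the point and the metric for the Newton steps.

**Lemma 3.** *Let $\Phi(\mu)>5N$ and let $z$ maximize $\Psi_\mu$ on $\mathcal F$. There are $\bar z\in\mathcal F$ and a block-diagonal metric $M$ such that*
$$\Psi_\mu(z')\le\Phi(\mu)+c-\frac12\,\omega\Big(\frac{|z'-\bar z|_M}{60\sqrt{\Gamma(z)}}\Big)\qquad\text{for all }z'\in\mathcal F.$$

*Proof.* Each choice of one frame per factor gives a smooth concave majorant of $\Psi_\mu$, obtained by replacing every $\psi_k$ with the corresponding $\psi_\phi$. The infimum of these majorants is $\Psi_\mu$. By weak compactness, the minimum of finitely many of them is below $\Phi(\mu)+c$ on $\mathcal F$. By the minimax theorem, some convex combination $\bar\Psi$ of these satisfies
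$$\Psi_\mu\le\bar\Psi\le\Phi(\mu)+c\quad\text{on }\mathcal F.$$
Regard the combination as a random choice of frames $\phi_k$, with metrics $\tilde M_k$. Let $\bar z$ maximize $\bar\Psi$ on $\mathcal F$.

Write $\zeta_k,\bar\zeta_k,\zeta_k'$ for $z_k,\bar z_k,z_k'$ divided by $\sqrt{\alpha_k\mu}$. Optimality of $\bar z$ and Lemma 2(ii) give
$$\bar\Psi(\bar z)-\bar\Psi(z')\ge\sum_k\alpha_k\,\mathbb E\,\omega\Big(\frac{|\zeta_k'-\bar\zeta_k|_{\tilde M_k}}{1+|\bar\zeta_k|_{\tilde M_k}}\Big)\qquad(z'\in\mathcal F).\tag{11}$$

Fix $k$. Since $\bar\Psi(z)-\Psi_\mu(z)\le c$, the inequality $\psi_{\phi_k}(\zeta_k)\le\psi_k(\zeta_k)+1$ fails with probability at most $c$. For $z'=z$ the left side of (11) is at most $c$. As $\omega(1/2)>0.09$, the inequality $|\zeta_k-\bar\zeta_k|_{\tilde M_k}\le\frac12(1+|\bar\zeta_k|_{\tilde M_k})$ fails with probability at most $c/0.09$.

Both inequalities therefore hold on an event of probability at least $1/2$. On that event, Lemma 2(iii) and $\Gamma(z)>\mu$ give
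$$1+|\bar\zeta_k|_{\tilde M_k}\le2\big(1+|\zeta_k|_{\tilde M_k}\big)\le42\sqrt{1+\Gamma(z)/\mu}\le60\sqrt{\Gamma(z)/\mu}.$$
Let $M_k$ be the metric of Lemma 1 for the distribution of $\tilde M_k$ conditioned on this event, and let $M=\bigoplus_kM_k$. By Jensen's inequality, the right side of (11) is at least
$$\frac12\sum_k\alpha_k\,\omega\Big(\frac{|z_k'-\bar z_k|_{M_k}}{60\sqrt{\alpha_k\Gamma(z)}}\Big).$$
Now apply (1). □

**Algorithm 1:** A potential-reduction algorithm for Problem (5)

1. Set $U=V=\{0\}$ and $\mu=\chi\Delta$.
2. While $5\mu>\epsilon\Delta$:
   - Set $\mu=\mu/4$.
   - While $\Phi(\mu)>5N$:
     - Take $\bar z=(\bar y,\bar t)$ and $M$ from Lemma 3.
     - Solve (7) with $g=M(\bar y-x^0)$ to get $(u,v)$.
     - Solve (7) with $g=\bar t-s^0$ to get $(u',v')$.
     - Add $u,u'$ to $U$ and $v,v'$ to $V$, and update $\mathcal F$.
3. Return minimizers $x$ of $P(U)$ and $s$ of $D(V)$.

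The subspace $\mathbf G$ enters only through (7). The metrics are block diagonal, so the Newton systems keep the scenario structure of (5).

## 6. Complexity analysis

### 6.1. The upper bound

**Lemma 4.** *After an inner iteration, every $z^+$ in the updated set $\mathcal F$ satisfies $\Gamma(z^+)\le|z^+-\bar z|_M^2$.*

*Proof.* Put $a=y^+-x^0-u$ and $b=t^+-s^0-v'$. The vector $y^+-x^0$ is orthogonal to $v,v'$, and $t^+-s^0$ is orthogonal to $u,u'$. Hence $\Gamma(z^+)=\langle a,b\rangle$.

Next, $y^+-\bar y=a-M^{-1}v$ with $\langle a,v\rangle=0$, so $|a|_M\le|y^+-\bar y|_M$. Likewise $t^+-\bar t=b-Mu'$ with $\langle b,u'\rangle=0$, so $|b|_M^*\le|t^+-\bar t|_M^*$. The Cauchy–Schwarz inequality finishes the proof. □

**Theorem 1.** *Let Assumptions 1 and 2 hold and let $\epsilon\in(0,1)$. For each factor $\mathcal C_k$, let $\beta_k<\infty$ be either $\vartheta(\mathcal C_k)^2$ or the parameter $\nu$ of a $\nu$-barrier for $\mathcal C_k$. Then Algorithm 1 returns an $\epsilon$-solution after*
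$$\mathcal O\Big(\sqrt{\beta_1+\dots+\beta_n}\ \ln\frac{2\chi}\epsilon\Big)$$
*Newton steps. The implied constant is absolute.*

*Proof.* Here $N^2=\sum_k\beta_k$. For $z\in\mathcal F$ put $a=\langle y,s^0\rangle$ and $b=\langle x^0,t\rangle$. Then $a+b\le\Delta$, so
$$\Gamma(z)\le\Delta-a-b+\chi ab/\Delta\le\chi\Delta.$$
By (9), $\Phi(\mu)\le5N$ initially. The same holds at the end of each inner loop. Hence, again by (9), every inner loop starts with $\Phi(\mu)\le20N$.

Let $z$ and $z^+$ be the maximizers used in two consecutive iterations of one inner loop. Both have $\Gamma>\mu$. Lemmas 3 and 4, with (10) applied to $r=\Gamma(z^+)/\Gamma(z)$, give
$$\Psi_\mu(z^+)+c\ln\frac{\Gamma(z^+)}\mu\ \le\ \Psi_\mu(z)+c\ln\frac{\Gamma(z)}\mu-c.$$
The quantity $\Psi_\mu(z)+c\ln(\Gamma(z)/\mu)$ is positive, and by (9) it starts at no more than $40N$. So an inner loop has at most $40N/c+1$ iterations. There are $\lceil\log_4(5\chi/\epsilon)\rceil$ inner loops.

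The returned pair is feasible, because $U\subset\mathbf G$ and $V\subset\mathbf G^\perp$. By (6),
$$\langle x,s\rangle=P(U)+D(V)-\Delta=\Delta-D(U^\perp)-P(V^\perp)=\max_{\mathcal F}L\le\frac{\mu\,\Phi(\mu)}N\le5\mu\le\epsilon\Delta.\qquad\square$$

### 6.2. The lower bound

We use a resisting oracle in the sense of [11]. It keeps the spans $U,V$ of its answers and two vectors $e,\ell$ with
$$U\perp V,\qquad e\perp V,\qquad\ell\perp U,\qquad\langle e,\ell\rangle=\langle e,s^0\rangle=\langle x^0,\ell\rangle=\Delta.\tag{12}$$
Initially $U=V=\{0\}$, $e=x^0$ and $\ell=s^0$.

**Lemma 5.** *Suppose that, when a method stops, (12) holds, $\frac54x^0-e\in\mathcal C$ and $\frac54s^0-\ell\in\mathcal C^*$. Then its output is not a $\frac12$-solution for some $\mathbf G$ consistent with the answers.*

*Proof.* Both $\mathbf G=U$ and $\mathbf G=V^\perp$ are consistent with the answers. If the output is feasible for both, then $x\in x^0+U$ and $s\in s^0+V$. Thus
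$$0\le\langle x,\tfrac54s^0-\ell\rangle=\tfrac54\langle x,s^0\rangle-\Delta,$$
and similarly $\langle x^0,s\rangle\ge\frac45\Delta$. Therefore $\langle x,s\rangle=\langle x,s^0\rangle+\langle x^0,s\rangle-\Delta\ge\frac35\Delta$. □

**Lemma 6.** *Assume (12) and let $(M,g)$ be a query. Let $Z$ be the span of $U$, $e$, $x^0$, $M^{-1}V$, $M^{-1}\ell$, $M^{-1}s^0$ and $M^{-1}g$. Suppose that*
$$\tau\perp Z,\qquad\eta\perp MZ,\qquad\eta\perp\tau,\qquad|\eta|_M|\tau|_M^*\ge2\Delta.\tag{13}$$
*Then there are $u,v$ with $Mu+v=g$ such that (12) holds for $U+\mathbb Ru$, $V+\mathbb Rv$, $e-\eta$ and $\ell-\tau$.*

*Proof.* We may take $M=I$. Let $\Pi$ be the orthogonal projection onto $Z_0=Z\cap(U+V)^\perp$, and write $g=g_U+g_V+\Pi g$ with $g_U\in U$ and $g_V\in V$. Put $\hat e=\Pi e/\|\eta\|$ and $\hat\ell=\Pi\ell/\|\tau\|$. By (12) and (13), $\rho\triangleq\langle\hat e,\hat\ell\rangle\in(0,\frac12]$.

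For $u_0\in Z_0$ define
$$v_0=\Pi g-u_0,\quad a=\langle u_0,\hat\ell\rangle,\quad b=\langle v_0,\hat e\rangle,\quad R(u_0)=\langle u_0,v_0\rangle-a^2-b^2.$$
The quadratic $R$ is strictly concave, and $R(0)\le0$. At its maximizer, $v_0-2a\hat\ell=u_0-2b\hat e$. Calling this vector $h$, we have $\langle h,\hat\ell\rangle=a-2b\rho$ and $\langle h,\hat e\rangle=b-2a\rho$. Hence the maximum of $R$ is
$$\|h\|^2+a^2+b^2-4\rho ab\ge0.$$
So we can choose $u_0$ with $R(u_0)=0$. Set
$$w=a\frac\tau{\|\tau\|}-b\frac\eta{\|\eta\|},\qquad u=g_U+u_0+w,\qquad v=g_V+v_0-w.$$
Then $u\perp V$, $v\perp U$ and $\langle u,v\rangle=R(u_0)=0$. Also $\langle u,\ell-\tau\rangle=a\|\tau\|-a\|\tau\|=0$ and $\langle v,e-\eta\rangle=b\|\eta\|-b\|\eta\|=0$. The remaining relations follow from the orthogonality in (13). □

**Theorem 2.** *Let $\mathcal C$ be any regular cone, $x\in\operatorname{int}\mathcal C$ and $\theta=\vartheta(x)$. There is a start with $\chi\le6\theta$ from which every deterministic method needs more than $10^{-5}\sqrt\theta$ Newton steps, for some closed subspace $\mathbf G$, to return a $\frac12$-solution.*

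*Proof.* Take the start, the vectors $y_i,t_j$, the weights $p,q$ and the matrix $B$ from Lemma 8 in Appendix A. Consider a method that makes at most $T\le10^{-5}\sqrt\theta$ steps. If $T=0$, Lemma 5 applies at once. Otherwise put
$$r=7T,\qquad\Lambda=200r,\qquad\delta=\frac1{10\Lambda}.$$
Besides (12), the oracle keeps numbers $f_j$, initially zero, such that after $m$ steps
$$s^0-\ell+\sum_jq_jf_jt_j\in\mathcal C^*,\qquad|f_j|\le\tfrac14,\qquad\sum_jq_jf_j^2\le m\delta.\tag{14}$$
It keeps analogous numbers for $x^0-e$, $p$ and the $y_i$. Since $s^0-\sum_jq_jt_j\in\mathcal C^*$, (14) implies $\frac54s^0-\ell\in\mathcal C^*$. Likewise $\frac54x^0-e\in\mathcal C$. By Lemma 5, it remains to maintain these invariants for $T$ steps.

*Choice of $\tau$ and $\eta$.* Given a query, the space $Z$ of Lemma 6 has dimension at most $2T+3\le r-2$. The set $J_0=\{j:|f_j|\le1/8\}$ omits $q$-weight at most $64T\delta\le1/200$. Let $a_j$ consist of $f_j$ and the inner products of $t_j$ with a basis of $Z$.

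Lemma 9 gives a set $J_1\subset J_0$ of weight at least $0.99$, and coefficients $c_{jl}$, such that for $j\in J_1$,
$$\tilde t_j\triangleq t_j-\sum_{l\in J_0}q_lc_{jl}t_l\ \perp\ Z,\qquad\sum_{l\in J_0}q_lc_{jl}f_l=f_j.$$
Choose $j\in J_1$ maximizing $|\tilde t_j|_M^*$. Put $\tau=\delta\tilde t_j$, and add $\delta c_{jl}$ to $f_l$ for $l\in J_0$. Each such $f_l$ changes by at most $1/10$, and $\sum_lq_lf_l^2$ grows by at most $2\delta|f_j|+\delta^2\Lambda\le\delta$. So (14) holds for $\ell-\tau$.

Repeat this construction for the $y_i$, with $MZ+\mathbb R\tau$ in place of $Z$. It gives a set $I_1$, vectors $\tilde y_i$, and $\eta=\delta\tilde y_i$ with $|\tilde y_i|_M$ maximal. The orthogonality conditions in (13) now hold.

*The size condition.* Let $A$ be the restriction of $B[p,q]$ to $I_1\times J_1$. By (4), the deleted rows have trace norm at most $\sqrt{0.01}\,\gamma_2(B)$, and so do the deleted columns. Hence $\|A\|_1\ge0.8\,\gamma_2(B)\ge4\theta/15$.

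The matrix $\tilde A=(\sqrt{p_iq_j}\langle\tilde y_i,\tilde t_j\rangle)_{I_1\times J_1}$ differs from $A$ by a matrix of rank at most $2r$. By interlacing of singular values,
$$\max_i|\tilde y_i|_M\max_j|\tilde t_j|_M^*\ge\|\tilde A\|_1\ge\|A\|_1-\sqrt{2r}\,\|A\|_F\ge\frac{4\theta}{15}-\sqrt{28T\theta}\ge\frac\theta4.$$
Thus $|\eta|_M|\tau|_M^*\ge\delta^2\theta/4\ge6=2\Delta$, and Lemma 6 supplies the answer to the query. □

Let $\operatorname{Itr}(\mathcal C)$ be the infimum of all $A$ for which some deterministic method finds an $\epsilon$-solution within $A\ln(2\chi/\epsilon)$ Newton steps, for every closed $\mathbf G$, every start and every $\epsilon\in(0,1)$.

**Corollary 1.** *Let $\mathcal C=\mathcal C^{(0)}\times\mathcal D^K$, with $K\ge1$ and regular cones $\mathcal C^{(0)},\mathcal D$ of parameters $\vartheta_0,\vartheta_1$. Then $\operatorname{Itr}(\mathcal C)<\infty$ if and only if $\kappa(\mathcal C^{(0)})$ and $\kappa(\mathcal D)$ are finite. In that case, with absolute constants $c_1,c_2>0$,*
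$$c_1\frac{\sqrt{\vartheta_0+K\vartheta_1}}{\ln(\vartheta_0+K\vartheta_1)}\ \le\ \operatorname{Itr}(\mathcal C)\ \le\ c_2\sqrt{\vartheta_0^2+K\vartheta_1^2}.$$

*Proof.* Theorem 1 gives the upper bound. Theorem 2 gives $\operatorname{Itr}(\mathcal C)\ge10^{-5}\sqrt{\vartheta(x)}/\ln(24\vartheta(x))$ for every interior $x$. Now use Proposition 1(ii) and (iii). □

## 7. An illustrative example

In the control problem of [14], each constraint bounds the integral of a quadratic function of the trajectory. Suppose instead that overshoot costs $Q\ge1$ times as much as undershoot. This leads to
$$f_Q(w)\triangleq\frac12\int_0^1\big(w_-^2+Qw_+^2\big),\qquad w\in L_2[0,1].$$
More generally, let $f$ be a differentiable function on a Hilbert space with
$$\tfrac12\|h\|^2\le f(w+h)-f(w)-\langle\nabla f(w),h\rangle\le\tfrac Q2\|h\|^2.\tag{15}$$
The constraint $f(w)\le b$ says that $(1,b,w)$ lies in
$$\mathcal C_f\triangleq\operatorname{cl}\{(a,b,w):a>0,\ b\ge af(w/a)\}.$$

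**Proposition 2.**

(i) *Under (15), $\mathcal C_f$ is regular and $\vartheta(\mathcal C_f)\le2\sqrt Q$.*

(ii) *For $Q>1$, the cone $\mathcal C_{f_Q}$ has no $\nu$-barrier for any finite $\nu$.*

(iii) *For $\mathcal C_{f_Q}$ there is a start with $\chi\le2\sqrt Q$ from which every deterministic method needs at least $\sqrt Q/64$ Newton steps, for some $\mathbf G$, to return a $\frac12$-solution.*

*Proof.* (i) After scaling, an interior point has the form $(1,f(w_0)+d,w_0)$ with $d>0$. The linear isomorphism
$$(a,b,w)\mapsto\Big(a,\ \frac{b-af(w_0)-\langle\nabla f(w_0),w-aw_0\rangle}d,\ \frac{w-aw_0}{\sqrt d}\Big)$$
sends it to $x=(1,1,0)$. By (15), it sends $\mathcal C_f$ to a cone between the regular cones $\mathcal L_Q$ and $\mathcal L_1$, where $\mathcal L_q=\{a,b\ge0,\ 2ab\ge q\|w\|^2\}$.

Let $|(a,b,w)|_M^2=a^2+b^2+Q\|w\|^2$. Its unit ball about $x$ lies in $\mathcal L_Q$, since $2(1+a)(1+b)\ge1-a^2-b^2$. On $\mathcal L_1$ this norm is at most $\sqrt Q(a+b)$. So $(x,\sqrt Q\,x,M)$ is a frame with value $2\sqrt Q$. Linear isomorphisms carry frames to frames of the same value.

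(ii) The obstruction is the failure of smooth separation in Hilbert space found by Nemirovskii and Semenov [10] and by Wells [18]. Suppose a $\nu$-barrier exists, and let $F(w)$ be its value at $(1,1,w)$. With $\rho=\sqrt{f_Q(w)}<1$, [12, Proposition 2.3.2] gives
$$\langle F'(0),w\rangle-\rho-\ln(1-\rho)\le F(w)-F(0)\le-\nu\ln(1-\rho).$$
By the proof of Proposition 1(iii), the Hessian norm at $x$ is at most $\nu\|\cdot\|_x$. So the first three derivatives of $F$ are bounded on each set $\{\rho\le\rho_0\}$ with $\rho_0<1$.

Composing $F$ with a smooth cutoff, we get a $C^3$ function $G$ on $L_2[0,1]$ that equals $0$ on $\{f_Q\le1/Q\}$ and $1$ on $\{f_Q\ge1\}$. Its first three derivatives are bounded by some $A$.

Let $\varphi_1,\varphi_2,\dots$ be nonnegative unit functions with disjoint supports. Take $m$ disjoint groups of $m^2$ indices, and draw one index $i_l$ from each, independently and uniformly. Put $a=\sqrt{2/(Qm)}$. Then $G(-a\sum_l\varphi_{i_l})=0$ and $G(a\sum_l\varphi_{i_l})=1$.

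Change the signs one at a time. The midpoint $w_l$ of the $l$th change does not depend on $i_l$. By Taylor's formula, that change alters $G$ by at most $2a|\langle\nabla G(w_l),\varphi_{i_l}\rangle|+Aa^3/3$. Taking expectations and using Bessel's inequality,
$$1\le m\big(2aA/m+Aa^3/3\big).$$
The right side tends to $0$ as $m\to\infty$, a contradiction.

(iii) Take $x^0=s^0=(1,1,0)$. Then $\Delta=2$, and the frame in (i) gives $\chi\le2\sqrt Q$. The cone is $\{a,b\ge0,\ ab\ge f_Q(w)\}$. Its dual contains $\{a,b\ge0,\ ab\ge f_Q^*(-w)\}$, where $f_Q^*$ is the convex conjugate. For $w\le0$ we have $f_Q(w)=\|w\|^2/2$ and $f_Q^*(-w)=\|w\|^2/(2Q)$.

Consider a method with at most $T<\sqrt Q/64$ steps. By Lemma 5 we may assume $T\ge1$. Put $\delta=1/(4\sqrt T)$. Given a query, pass to a subsequence along which $|(0,0,\varphi_i)|_M$ and $|(0,0,\varphi_i)|_M^*$ converge. The product of the limits is at least $1$. For distinct, large, unused indices $i,j$ in the subsequence, put
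$$\eta=(0,0,-\delta\varphi_i),\qquad\tau=(0,0,-\delta\sqrt Q\,\varphi_j).$$
Then $|\eta|_M|\tau|_M^*>4$, because $\delta^2\sqrt Q>4$. Since $\varphi_i\to0$ weakly and $\eta\perp\tau$, arbitrarily small corrections achieve (13). Lemma 6 then answers the query.

Without the corrections, $\frac54x^0-e$ and $\frac54s^0-\ell$ have the form $(\frac14,\frac14,w)$, with $f_Q(w)\le\frac1{32}$ and $f_Q^*(-w)\le\frac1{32}$ respectively. These are interior points, so Lemma 5 applies when the corrections are small enough. □

Now take a two-stage problem with $m_1$ first-stage constraints and $m_2\ge1$ constraints per scenario. Suppose that each objective and constraint function has the form $f(\text{affine})+\text{affine}$, with $f$ as in (15). Moving the objectives into the constraints gives $m_1+1+K(m_2+1)$ factors. Under Assumptions 1 and 2, Theorem 1 yields
$$\mathcal O\Big(\sqrt{Q\,(m_1+Km_2)}\ \ln\frac{2\chi}\epsilon\Big)$$
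Newton steps. For $Q=1$ this has the order of the short-step bound in [14]. For $f_Q$ with $Q>1$ it holds although the cone has no barrier. Parts (i) and (iii) also show that, for one factor, the linear dependence on $\vartheta$ in Theorem 1 cannot be replaced by a smaller power.

## 8. Conclusion

The square-root dependence on the number of scenarios does not require self-concordance. When only Newton steps are counted, it holds for all fixed regular cones on which any deterministic method has a uniform linear rate, and no cone admits a smaller exponent. These are the cones whose order intervals are uniformly ellipsoidal.

Three questions remain open. The coefficient of $\sqrt K$ for a given recourse cone is located only between $\sqrt\vartheta$ and $\vartheta$, up to constants and a logarithm. The lower bound is not proved for randomized methods. Finally, we do not know for which cones the choices in Lemma 3 can be computed efficiently.

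## References

[1] X. Allamigeon, S. Gaubert, and N. Vandame, *No self-concordant barrier interior point method is strongly polynomial*, Proc. STOC, 2022.

[2] B. Alzalg, *Logarithmic-barrier decomposition interior-point methods for stochastic linear optimization in a Hilbert space*, Numer. Funct. Anal. Optim. **41** (2020), 901–928.

[3] M.B. Cohen, Y.T. Lee, C. Musco, C. Musco, R. Peng, and A. Sidford, *Uniform sampling for matrix approximation*, Proc. ITCS, 2015.

[4] J. Dahl, L. Tunçel, and L. Vandenberghe, *New complexity bounds for primal-dual interior-point algorithms in conic optimization*, arXiv:2509.10263.

[5] A. Deza, E. Nematollahi, and T. Terlaky, *How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds*, Math. Program. **113** (2008), 1–14.

[6] L. Faybusovich and J.B. Moore, *Infinite-dimensional quadratic optimization: interior-point methods and control applications*, Appl. Math. Optim. **36** (1997), 43–66.

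[7] A. Laddha, Y.T. Lee, and S.S. Vempala, *Strong self-concordance and sampling*, arXiv:1911.05656.

[8] T. Lee, A. Shraibman, and R. Špalek, *A direct product theorem for discrepancy*, Proc. IEEE Conference on Computational Complexity, 2008.

[9] T. Myklebust and L. Tunçel, *Interior-point algorithms for convex optimization based on primal-dual metrics*, arXiv:1411.2129.

[10] A.S. Nemirovskii and S.M. Semenov, *On polynomial approximation of functions on Hilbert space*, Math. USSR-Sb. **21** (1973), 255–277.

[11] A.S. Nemirovskii and D.B. Yudin, *Problem Complexity and Method Efficiency in Optimization*, Wiley, 1983.

[12] Y. Nesterov and A. Nemirovskii, *Interior-Point Polynomial Algorithms in Convex Programming*, SIAM, 1994.

[13] Y. Nesterov and M.J. Todd, *Self-scaled barriers and interior-point methods for convex programming*, Math. Oper. Res. **22** (1997), 1–42.

[14] A.A. Oulha and B. Alzalg, *A path-following algorithm for stochastic quadratically constrained convex quadratic programming in a Hilbert space*, Commun. Comb. Optim. **9** (2024), 353–387.

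[15] D. Papp and A. Varga, *Interior-point algorithms with full Newton steps for nonsymmetric convex conic optimization*, arXiv:2502.16020.

[16] J. Peña and N. Soheili, *Solving conic systems via projection and rescaling*, arXiv:1512.06154.

[17] J. Renegar, *Linear programming, complexity theory and elementary functional analysis*, Math. Program. **70** (1995), 279–351.

[18] J.C. Wells, *Differentiable functions on Banach spaces with Lipschitz derivatives*, J. Differential Geom. **8** (1973), 135–152.

[19] G. Zhao, *A log-barrier method with Benders decomposition for solving two-stage stochastic linear programs*, Math. Program. **90** (2001), 507–536.

## Appendix A. Technical lemmas for the lower bound

In Lemmas 7 and 8, $\mathcal C$ is regular, $x\in\operatorname{int}\mathcal C$ and $\theta=\vartheta(x)$. Let $\mathcal B=\{t\in\mathcal C^*:\langle x,t\rangle=1\}$, a weakly compact set. Normalizing a frame of value at most $2\theta$ and using (8), we get $\bar s\in\mathcal B\cap\operatorname{int}\mathcal C^*$ with
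$$\langle y,t\rangle\le2\theta\langle y,\bar s\rangle\langle x,t\rangle\qquad(y\in\mathcal C,\ t\in\mathcal C^*).\tag{16}$$

**Lemma 7.** *There are finite families $y_i\in\mathcal C\setminus\{0\}$ and $t_j\in\mathcal B$ such that, for every $s\in\bar s+\mathcal B$, the matrix $B^s=(\langle y_i,t_j\rangle/\langle y_i,s\rangle)$ has $\gamma_2(B^s)>\theta/3$.*

*Proof.* For fixed families, the set of $s\in\bar s+\mathcal B$ with $\gamma_2(B^s)\le\theta/3$ is weakly closed, and it shrinks as the families grow. If the lemma fails, one $s$ lies in all these sets.

Tychonoff's theorem, applied to the Gram matrices of the finite factorizations, then gives vectors $a(y),b(t)$ in a Hilbert space with
$$\langle y,t\rangle=\langle a(y),b(t)\rangle,\qquad\|a(y)\|\le\tfrac\theta3\langle y,s\rangle,\qquad\|b(t)\|\le1\qquad(y\in\mathcal C,\ t\in\mathcal B).$$
Project the $a(y)$ onto the closed span of the $b(t)$. Then $a$ is additive and positively homogeneous, so it extends linearly to $\mathbf H=\mathcal C-\mathcal C$.

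Clearly $\|a(h)\|\ge\|h\|_x$. Writing $2h=(x+h)-(x-h)$ shows that $a$ is bounded on $[-x,x]$. So $a^*a$ is a metric, and $(x,\frac\theta3s,a^*a)$ is a frame with value $2\theta/3<\vartheta(x)$. This is a contradiction. □

**Lemma 8.** *There are a start with $\Delta=3$ and $\chi\le6\theta$, finite families $y_i\in\mathcal C$ and $t_j\in\mathcal C^*$, and positive probability vectors $p,q$ such that, with $B=(\langle y_i,t_j\rangle)$,*
$$x^0-\sum_ip_iy_i\in\mathcal C,\qquad s^0-\sum_jq_jt_j\in\mathcal C^*,$$
$$\|B[p,q]\|_1=\gamma_2(B)\ge\theta/3,\qquad\|B[p,q]\|_F^2\le2\theta.$$

*Proof.* Take the families of Lemma 7, and put $s(q)=\bar s+\sum_jq_jt_j$.

For a fixed matrix $B$, the function $\|B[p,q]\|_1$ is concave in $(p,q)$. Indeed, it is continuous, and for positive weights it is the infimum of $\frac12(\sum_ip_i\|a_i\|^2+\sum_jq_j\|b_j\|^2)$ over the factorizations of $B$. By Kakutani's theorem, some pair $(p,q)$ maximizes $(p',q')\mapsto\|B^{s(q)}[p',q']\|_1$.

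Let $s^0=s(q)$, rescale so that $\langle y_i,s^0\rangle=1$, and let $x^0=x+\sum_ip_iy_i$. Then $\Delta=3$, and (16) gives $\chi\le6\theta$. The trace norm claim follows from (4) and Lemma 7. Also $0\le B_{ij}\le2\theta$ and $\sum_jq_jB_{ij}\le1$, which gives the Frobenius bound. Deleting the indices of weight zero preserves all the claims. □

The last lemma is a variant of the leverage-score reweighting of Cohen et al. [3].

**Lemma 9.** *Let $J_0$ be finite, let $q_j>0$ and $a_j\in\mathbb R^r$ for $j\in J_0$, and let $\Lambda>0$. There are a set $J_1\subset J_0$ with $\sum_{j\in J_0\setminus J_1}q_j\le r/\Lambda$, and a matrix $(c_{jl})_{J_1\times J_0}$ of rank at most $r$, such that for $j\in J_1$,*
$$a_j=\sum_lq_lc_{jl}a_l,\qquad|c_{jl}|\le\Lambda,\qquad\sum_lq_lc_{jl}^2\le\Lambda.$$

*Proof.* For $\varepsilon>0$ put $H=\varepsilon I+\sum_lw_la_la_l^{\mathsf T}$, and minimize $\ln\det H-\Lambda\sum_lq_l\ln w_l$ over $0<w_l\le q_l$. Let $\sigma_l=a_l^{\mathsf T}H^{-1}a_l$ at a minimizer. Optimality gives $w_l\sigma_l\le\Lambda q_l$, with equality when $w_l<q_l$. Since $\sum_lw_l\sigma_l\le r$, the set $J_1=\{j:w_j=q_j\}$ omits weight at most $r/\Lambda$.

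For $j\in J_1$ we have $\sigma_j\le\Lambda$. Put $c_{jl}=(w_l/q_l)\,a_j^{\mathsf T}H^{-1}a_l$. This matrix has rank at most $r$, and
$$|c_{jl}|\le\frac{w_l}{q_l}\sqrt{\sigma_j\sigma_l}\le\Lambda,\qquad\sum_lq_lc_{jl}^2\le\sum_lw_l(a_j^{\mathsf T}H^{-1}a_l)^2\le\sigma_j\le\Lambda.$$
Finally, $a_j-\sum_lq_lc_{jl}a_l=\varepsilon H^{-1}a_j$ has norm at most $\sqrt{\varepsilon\Lambda}$. Let $\varepsilon\to0$ along a sequence on which $J_1$ is constant and the $c_{jl}$ converge. □
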